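\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{notn}[thm]{Notation}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\makeatletter
\let\c@equation\c@thm
\makeatother
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\WSv}{WS^{\mathrm{vertex}}}
\newcommand{\WSl}{WS^{\mathrm{lap}}}

\title[The Order of Rewiring]{The Order of Rewiring and the Range of the
Semicircle Law for the Watts-Strogatz Random Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper asks how far the known results on the eigenvalues of the
Watts-Strogatz random graph extend when the degree $k$ and the rewiring
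probability $p$ vary with the number of vertices $n$. We assume that $k/n$ stays
bounded away from $1$. For Nakkirt's version of the graph and $k=o(n)$, the error
in the third moment formula $\frac34k(k-2)(1-p)^3$ has exact order $pk^3/n$. Our
main result is that, provided the algorithm of that version gets stuck with
probability $o(1)$, the semicircle law holds if and only if $pk\to\infty$ and
$pk/n\to0$. When $pk$ has order $n$, we find the sharp threshold at which the
algorithm gets stuck, and the non-semicircular limit below the threshold. The
order of rewiring matters. For the usual vertex-by-vertex model, the same
criterion holds whenever $pk/(n-k)$ is below an absolute constant. For the
lap-by-lap order of Watts and Strogatz, the semicircle law holds if and only if
$pk\to\infty$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The Watts-Strogatz random graph \cite{WS} was proposed in 1998 as a model for
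networks with many triangles and short distances. It is obtained from a ring
lattice by moving edges one at a time. The versions in the literature differ in
the order in which the edges are moved and in where they may go. The following
construction covers three of them.

\medskip
\noindent\textbf{Define:}
\begin{enumerate}
\item $m=k/2$ and $N=n-k-1$. The vertices $1,\dots,n$ lie on a ring and are added
modulo $n$.
\item The pairs $\{i,i+d\}$ with $1\le d\le m$ are \textbf{close}, and $i$ is the
\textbf{owner} of $\{i,i+d\}$. All other pairs are \textbf{far}, so each vertex is
far from $N$ others. The ring lattice is the graph of close pairs.
\end{enumerate}
\textbf{Required:}
\begin{enumerate}
\item The parameters $n\in\mathbb N$, $k\in2\mathbb N$ and $p\in(0,1]$.
\item An order $e_1,\dots,e_{nm}$ of the close pairs $\{i,i+d\}$. The
\textbf{vertex order} sorts them by $i$ and then by $d$. The \textbf{lap order}
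sorts them by $d$ and then by $i$. We write $i_t$ for the owner of $e_t$ and say
that $i_t$ owns step $t$.
\item A rule. Under the \textbf{standard rule}, $j\ne i$ is \textbf{available} to
$i$ if $\{i,j\}$ is not currently an edge. The \textbf{far rule} also requires
$\{i,j\}$ to be far.
\end{enumerate}
\textbf{Algorithm:}
\begin{itemize}
\item Start from the ring lattice, and take independent Bernoulli$(p)$ coins
$\xi_1,\dots,\xi_{nm}$.
\item At step $t=1,\dots,nm$, let $U_t$ be the number of vertices available to
$i_t$.
\begin{itemize}
\item If $\xi_t=0$, keep $e_t$.
\item If $\xi_t=1$ and $U_t>0$, choose an available vertex $j$ uniformly and
replace $e_t$ by $\{i_t,j\}$.
\item If $\xi_t=1$ and $U_t=0$, the algorithm \textbf{jams}. Keep $e_t$ and go on.
\end{itemize}
\end{itemize}

\begin{defn}
The graph $SW(n,k,p)$ of Nakkirt \cite{N} uses the vertex order and the far rule.
The graph $\WSv(n,k,p)$, studied by Meunier and O'Rourke \cite{MO}, uses the
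vertex order and the standard rule. The graph $\WSl(n,k,p)$ of Watts and Strogatz
\cite{WS} uses the lap order and the standard rule.
\end{defn}

\begin{rem}\label{standing}
Both $k$ and $p$ may depend on $n$. Throughout the paper we assume that
$\limsup k/n<1$.
\end{rem}

Farkas et al.\ \cite{F} computed small-world spectra numerically and observed a
large third moment. Nakkirt \cite{N} found the first three limiting moments for
$SW(n,k,p)$ with $k$ and $p$ fixed; the factor $(1-p)^3$ in the third one already
appears in the clustering estimate of \cite{BW}. The local limit for fixed
parameters is identified in \cite{AIS}. For growing degree, the strongest result
we know is that of Meunier and O'Rourke \cite{MO}, who proved the semicircle law
for $\WSv(n,k,p)$ when $pk\to\infty$ and $k/n\to0$. All of these theorems need
$n\gg k$. For $k$ proportional to $n$, Risau-Gusman \cite{RG} estimated the
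spectrum of a related model.

We determine where these results stop. The condition $pk\to\infty$ is necessary
for the semicircle law, and the condition $k/n\to0$ can be weakened to
$pk/n\to0$. In the lap order the second condition can be dropped. In the vertex
order it cannot even be weakened to $pk\le\varepsilon n$. The reason is that late
vertices choose in a graph that the early vertices have already changed, which
gives the rows of the adjacency matrix unequal variances. The precise statements
are Theorems \ref{third}, \ref{range} and \ref{dense}.

\section{The Eigenvalue Distribution}

We write $A_n\sim SW(n,k,p)$ when $A_n$ is the adjacency matrix of $SW(n,k,p)$,
and likewise for the other two models. For a symmetric $n\times n$ matrix $M$ with
eigenvalues $\lambda_i$, let $\mu_M=\frac1n\sum_i\delta_{\lambda_i}$. Convergence
of random measures means weak convergence in probability.

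\begin{defn}
The standard semicircle law has density $\frac1{2\pi}\sqrt{4-x^2}$ on $[-2,2]$.
Its images under invertible affine maps are called \textbf{semicircular}. We say
that \textbf{the semicircle law holds} if $\mu_{(A_n-b_nI)/s_n}$ converges to the
standard semicircle law for some numbers $b_n\in\mathbb R$ and $s_n>0$.
\end{defn}

Thus a failure of the semicircle law cannot be repaired by another normalization.
The convergence of types theorem \cite[Theorem 14.2]{B} gives the following test.

\begin{prop}\label{types}
Suppose that along a subsequence, for some $s_n'>0$, the measures
$\E\mu_{A_n/s_n'}$ converge to a probability measure that is neither a point mass
nor semicircular. Then the semicircle law does not hold.
\end{prop}

Call symmetric matrices $M_n$ \textbf{negligible at scale $s_n$} if for every
$\delta>0$, with probability $1-o(1)$, we can write $M_n=M'+M''$ with $M',M''$
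symmetric, $\mathrm{rank}\,M'\le\delta n$ and $\Tr(M''^2)\le\delta ns_n^2$. The next
fact follows from the rank inequality and the L\'evy distance bound
\cite[Theorem A.43, Corollary A.41]{BS}.

\begin{prop}\label{neg}
If $M_n$ is negligible at scale $s_n$ and $X_n$ is symmetric, then the L\'evy
distance between $\mu_{(X_n+M_n)/s_n}$ and $\mu_{X_n/s_n}$ tends to $0$ in
probability.
\end{prop}

The adjacency matrix $R_n$ of the ring lattice is circulant. Its eigenvalues are
$k$ and
\begin{equation}\label{ring}
\lambda_j=\frac{\sin((k+1)\pi j/n)}{\sin(\pi j/n)}-1,\qquad 1\le j<n.
\end{equation}
Since $\sin(\pi j/n)\ge2\min(j,n-j)/n$, we obtain the following.

\begin{prop}\label{ringtail}
For $z>1$ we have $\mu_{R_n}(|x|>z)\le\frac1{z-1}+\frac1n$. In particular, $R_n$ is
negligible at every scale $s_n\to\infty$.
\end{prop}

\section{The Method of Moments}

We use two known results on matrices with independent entries.

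\begin{prop}\label{indep}
Let $X_n$ be symmetric with zero diagonal, and let its entries above the diagonal
be independent, centered and bounded by $1$.
\begin{enumerate}
\item \cite{GNT} If $s_n\to\infty$ and $\sum_j\mathrm{Var}(X_{ij})=(1+o(1))s_n^2$
uniformly in $i$, then $\mu_{X_n/s_n}$ converges to the standard semicircle law.
\item \cite[Theorem 3.2]{Z} Suppose that
$\mathrm{Var}(X_{\lceil nx\rceil\lceil ny\rceil})\to S(x,y)$ in $L^1([0,1]^2)$. Then
$\mu_{X_n/\sqrt n}$ converges to the compactly supported symmetric measure $\nu_S$
with
\[
\int x^{2l}\,d\nu_S=\sum_{T}\int_{[0,1]^{l+1}}\prod_{\{i,j\}\in T}S(x_i,x_j)\,dx,
\]
where $T$ runs over the rooted plane trees with $l$ edges.
\end{enumerate}
\end{prop}

In (1), convergence in probability follows from convergence of the mean by the
rank inequality and the bounded differences inequality. In (2), put
$\rho(x)=\int_0^1S(x,y)\,dy$. Then
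\begin{equation}\label{kurt}
\int x^2\,d\nu_S=\int_0^1\rho,\qquad \int x^4\,d\nu_S=2\int_0^1\rho^2 .
\end{equation}
The fourth moment of a centered semicircular law is twice the square of the
second. This gives a standard criterion: if $\rho$ is continuous and not constant,
then $\nu_S$ is neither a point mass nor semicircular.

We now state our results. For fixed $k$ and $p$, it is shown in \cite{N} that the
third moment equals $\frac34k(k-2)(1-p)^3+O_k(1/n)$. The first theorem gives the
matching lower bound and the dependence on $k$ and $p$.

\begin{thm}\label{third}
Let $A_n\sim SW(n,k,p)$ with $k=o(n)$. Then
\[
\E\Big[\frac1n\Tr(A_n^3)\Big]=\frac34k(k-2)(1-p)^3+(1+o(1))\frac{\Gamma}{n},
\]
where
\[
\Gamma=\tfrac34k(k-1)(k+2)\,p(1-p)^2+k^2\big(k-\tfrac32\big)\,p^2(3-2p)
\]
lies between $pk^3/4$ and $3pk^3$. In particular, the error tends to $0$ if and
only if $pk^3=o(n)$.
\end{thm}

The main theorem concerns the whole distribution.

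\begin{thm}\label{range}
Assume that $\limsup k/n<1$.
\begin{enumerate}
\item In all three models, $pk\to\infty$ is necessary for the semicircle law. If
$pk\to\infty$ and $pk/n\to0$, then the algorithm jams with probability $o(1)$, and
the semicircle law holds with $b_n=0$ and $s_n^2=pk(2-p)$.
\item Let $A_n\sim SW(n,k,p)$, and suppose that the algorithm jams with probability
$o(1)$. Then the semicircle law holds if and only if $pk\to\infty$ and $pk/n\to0$.
\item There is an absolute constant $\gamma>0$ such that the same equivalence
holds for $A_n\sim\WSv(n,k,p)$ whenever $pk\le\gamma(n-k)$.
\item Let $A_n\sim\WSl(n,k,p)$. Then the semicircle law holds if and only if
$pk\to\infty$. In that case we may take $b_n=0$ and
\[
s_n^2=\Big(1-\frac p2\Big)N\big(1-e^{-2pk/N}\big).
\]
\end{enumerate}
\end{thm}

For $\WSv(n,k,p)$ with $k=o(n)$, the convergence in part (1) is Theorem 2 of
\cite{MO}. The last theorem describes what replaces the semicircle law in the
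vertex order.

\begin{notn}\label{kernels}
Let $0<a<\frac12$ and $L=1-2a$. Points $x,y\in[0,1]$ are far if their distance
modulo $1$ exceeds $a$, and close otherwise. Up to endpoints, the points that
precede $x$ and are far from it form the interval
$I(x)=[x-1+a,\,x-a]\cap[0,1]$. For the far rule, define $u$ and $q$ by
\begin{equation}\label{ueq}
u(x)=L-\int_{I(x)}q(y)\,dy,\qquad q(x)=\frac{pa}{\max(u(x),pa)} .
\end{equation}
Let $H_1(x,y)=(1-q(x))(1-q(y))$ for far pairs and $H_1(x,y)=p$ for close pairs.
For the standard rule, define $w>0$ and $\theta=pa/w$ by
\begin{equation}\label{weq}
w(x)=L-\int_{I(x)}\big(1-e^{-\theta(y)}\big)dy
+p\int_{\max(x-a,0)}^{x}e^{-\theta(y)(1-(x-y)/a)}\,dy .
\end{equation}
Let $H_2$ be the symmetric function with $H_2(x,y)=e^{-\theta(x)-\theta(y)}$ for far
pairs and
\[
H_2(x,y)=p\exp\big(-\theta(x)(1-s/a)-\theta(y)\mathbf 1_{y>x}\big)
\quad\text{if } y\equiv x+s \ (\mathrm{mod}\ 1),\ 0<s\le a .
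\]
Both equations have unique continuous solutions (Lemmas \ref{ulem} and
\ref{wlem}). Finally, put $g(h)=h(1-h)$.
\end{notn}

\begin{thm}\label{dense}
Suppose that $k/n\to2a\in(0,1)$ and that the rewiring probabilities $p_n$ tend to
$p\in(0,1]$.
\begin{enumerate}
\item Let $A_n\sim SW(n,k,p_n)$, and let $p_c(a)$ be the unique value of
$p\in(0,\infty)$ for which $u(1)=pa$. The probability of a jam tends to $0$ if
$p<p_c(a)$ and to $1$ if $p>p_c(a)$. If $p\le p_c(a)$, then $\mu_{A_n/\sqrt n}$
converges to $\nu_{g(H_1)}$, which is not semicircular. For $a\ge\frac13$,
\[
p_c(a)=(1-\Omega)\frac{1-2a}{a},\qquad\text{where }\Omega=e^{-\Omega}=0.5671\ldots
\]
\item Let $A_n\sim\WSv(n,k,p_n)$. The probability of a jam tends to $0$, and
$\mu_{A_n/\sqrt n}$ converges to $\nu_{g(H_2)}$. This limit is not semicircular if
$2pa/L\le\gamma$. For each $a$, it is semicircular for at most finitely many
$p\in(0,1]$.
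\end{enumerate}
\end{thm}

For example, if $k/n\to\frac23$, the algorithm of \cite{N} jams with high
probability for $p>0.4328\ldots$, although there are enough far pairs for every
$p<\frac12$. We do not know whether the exceptional values in part (2) actually
occur.

\section{The Third Moment Formula}

In this section $k=o(n)$. Let $D=\lceil\sqrt{nk}\,\rceil$, and let $\mathcal B$ be
the event that some vertex is chosen as a new endpoint $D$ times.

\begin{lem}\label{bad}
In all three models, $U_t\ge n-2k-D=(1-o(1))n$ until $\mathcal B$ occurs. For large
$n$ and every value of the coins, $\PP(\mathcal B\mid\xi)\le ne^{-\sqrt n}$.
\end{lem}

\begin{proof}
A vertex that has been chosen fewer than $D$ times has fewer than $m+D$ far
neighbors. This gives the first claim. Hence, until $\mathcal B$ occurs, each step
chooses a given vertex with conditional probability at most $2/n$. It follows that
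\[
\PP(\mathcal B\mid\xi)\le n\binom{nm}{D}\Big(\frac2n\Big)^D
\le n\Big(\frac{ek}{D}\Big)^D\le ne^{-\sqrt n}.\qedhere
\]
\end{proof}

\begin{lem}\label{arcs}
Fix three vertices and $r\ge1$ far pairs among them. Assign to each pair a step
owned by one of its endpoints, with distinct steps for distinct pairs. Fix coins
$\xi$ that equal $1$ at these steps. Given $\xi$, the probability that each pair is
created at its step and that $\mathcal B$ does not occur is $(1+o(1))n^{-r}$,
uniformly in all these choices.
\end{lem}

\begin{proof}
Lemma \ref{bad} gives the upper bound $(n-2k-D)^{-r}$. For the lower bound, require
also that no other step owned by the three vertices chooses one of them. There are
at most $3m$ such steps. Until $\mathcal B$ occurs, each of them complies with
conditional probability at least $1-4/n$. If all earlier requirements are met,
the desired endpoint is available at an assigned step, and it is chosen with
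probability at least $1/n$. So, with probability at least $n^{-r}(1-4/n)^{3m}$,
either all requirements are met or $\mathcal B$ occurs. We finish by subtracting
$\PP(\mathcal B\mid\xi)=o(n^{-3})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{third}]
The event $\mathcal B$ needs at least one coin equal to $1$, so
$\PP(\mathcal B)\le pn^3e^{-\sqrt n}$. Its contribution to any expected count of
triples is therefore $o(p)$. Outside $\mathcal B$ there is no jam, and a close pair
is an edge exactly when its coin is $0$.

As in \cite{N}, we sort the unordered triples by their number $r$ of far pairs. We
then sort the triangles by the steps that create their far pairs. These steps must
be distinct, and different from the steps of the close pairs in the triple. By
Lemma \ref{arcs}, for $r\ge1$ each such assignment has probability
$(1+o(1))(1-p)^{3-r}(p/n)^r$.

\textbf{1. All close.} The triples are $\{i,i+d,i+d+d'\}$ with $d,d'\ge1$ and
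$d+d'\le m$. There are $nm(m-1)/2$ of them, and the three coins are all $0$ with
probability exactly $(1-p)^3$.

\textbf{2. One far.} Now $d,d'\le m<d+d'$, which gives $nm(m+1)/2$ triples. The far
pair can be created at $m-1$ steps of $i$ or at $m$ steps of $i+d+d'$. This gives
$2m-1$ assignments.

\textbf{3. Two far.} There are $(1+o(1))n^2m$ triples. The two far pairs have
$2m-1$ and $2m$ possible steps, of which $m$ are common. This gives $4m^2-3m$
assignments.

\textbf{4. All far.} There are $(1+o(1))n^3/6$ triples. Orient each pair away from
the vertex that creates it. The two cyclic orientations give $m^3$ assignments
each, and the other six give $m^2(m-1)$ each. The total is $8m^3-6m^2$.

Since $\Tr(A_n^3)$ is six times the number of triangles, the first case contributes
$\frac34nk(k-2)(1-p)^3$ to its expectation. The other cases contribute $1+o(1)$
times
\[
3m(m+1)(2m-1)p(1-p)^2+6m^2(4m-3)p^2(1-p)+2m^2(4m-3)p^3=\Gamma .
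\]
Finally, $\frac14k(k-1)(k+2)$ and $k^2(k-\frac32)$ both lie in $[k^3/4,k^3]$, and
$3p(1-p)^2+p^2(3-2p)=1-(1-p)^3$ lies in $[p,3p]$. This proves the bounds on
$\Gamma$, and shows that the error $o(p)$ is $o(\Gamma)$.
\end{proof}

\section{The Comparison with Independent Edges}

We follow the strategy of \cite{MO} and couple the graph to one with independent
edges. When $pk$ has order $n$, a positive fraction of the choices is affected by
earlier ones, so we need a different coupling. It uses a Poisson embedding, in the
spirit of \cite{AK}, and an induction like the one in the differential equation
method \cite{W}. This section applies to every order and to both rules.

For each ordered pair $i\ne j$, let $\Pi_{ij}$ be a Poisson process of rate $1$ on
$(0,\infty)$. These processes and the coins are independent. Each vertex $i$ has a
clock $T_i(t)$ with $T_i(0)=0$. Suppose that $i=i_t$, $\xi_t=1$ and $U_t>0$. We
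advance $T_i$ to the next point of the union of the $\Pi_{ij}$ over available $j$,
and we rewire $e_t$ to the corresponding $j$. No clock moves otherwise. By the
strong Markov property, given the past, the chosen vertex is uniform among the
available ones and the advance is exponential with mean $1/U_t$. So this
construction realizes the algorithm.

\begin{notn}
Let $s(e)$ be the step of the pair $e$ if $e$ is close, and let $s(e)=0$ if $e$ is
far. For nondecreasing clocks $T$, a pair $e=\{i,j\}$ and $t\ge s=s(e)$, consider
the condition
\begin{equation}\label{empty}
\Pi_{ij}\cap(T_i(s),T_i(t)]=\emptyset\quad\text{and}\quad
\Pi_{ji}\cap(T_j(s),T_j(t)]=\emptyset .
\end{equation}
Define a graph $G_t[T]$ as follows. A far pair is a non-edge exactly when
\eqref{empty} holds. A close pair is a non-edge exactly when $s\le t$, $\xi_s=1$
and, under the standard rule only, \eqref{empty} holds.
\end{notn}

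If there has been no jam, $G_t[T]$ is the graph after step $t$. Indeed, a clock
cannot reach a point of an available pair without creating that edge, and a created
edge is never removed. For deterministic clocks $\tau$, the graph $G_t[\tau]$ has
independent edges.

\begin{defn}
Given positive numbers $v_1,\dots,v_{t_*}$ with $t_*\le nm$, put
\[
\tau_i(t)=\sum_{s\le t,\ i_s=i}\frac p{v_s}.
\]
Let $\bar U_t$ be the expected number of vertices available to $i_t$ in
$G_{t-1}[\tau]$. The numbers $v_t$ are \textbf{consistent} if $\min_tv_t\ge cn$ for
a constant $c>0$ and $\max_t|\bar U_t-v_t|=o(n)$. We write $B_n$ for the adjacency
matrix of $G_{t_*}[\tau]$.
\end{defn}

\begin{lem}\label{couple}
Suppose that $v_1,\dots,v_{t_*}$ are consistent and $pk\to\infty$. With probability
$1-o(1)$, there is no jam up to step $t_*$, and the graph after that step differs
from $G_{t_*}[\tau]$ in $o(npk)$ pairs.
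\end{lem}

\begin{proof}
Let $\varepsilon=\max(n^{-1/3},\max_t|\bar U_t-v_t|/n)$, which tends to $0$. The
constants $C$ below depend only on $c$.

\textbf{1. The martingales.} Define
\[
M_i(t)=\sum_{s\le t,\ i_s=i,\ U_s\ge cn/2}
\Big(T_i(s)-T_i(s-1)-\frac p{U_s}\Big).
\]
This is a martingale that moves only at the steps of $i$. An increment $Z$ has
conditional variance at most $Cp/n^2$. It also satisfies
$\E[e^{\lambda Z}\mid\text{past}]\le e^{C\lambda^2/n^2}$ for $|\lambda|\le cn/4$.
The inequalities of Chernoff and Doob give
\begin{equation}\label{mart}
\PP(|M_i(t)|>\varepsilon)\le2e^{-n\varepsilon^2/C},\qquad
\E\max_t|M_i(t)|\le\frac{C\sqrt{pk}}n .
\end{equation}

\textbf{2. The error bounds.} Let $K=14/c^2$. Define deterministic numbers,
nondecreasing in $t$, by
\[
\varepsilon_i(t)=\varepsilon+\frac Km\sum_{s\le t,\ i_s=i}
\big(\varepsilon_i(s-1)+\bar\varepsilon(s-1)\big),\qquad
\bar\varepsilon(t)=\frac1n\sum_i\varepsilon_i(t).
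\]
Each vertex owns $m$ steps and $(1+K/m)^m\le e^K$, so
\[
\varepsilon_i(t)\le e^K\Big(\varepsilon+\frac Km\sum_{s\le t,\ i_s=i}
\bar\varepsilon(s-1)\Big).
\]
Averaging over $i$ gives
$\bar\varepsilon(t)\le e^K\varepsilon+\frac{Ke^K}{nm}\sum_{s\le t}\bar\varepsilon(s-1)$.
Gr\"onwall's inequality yields $\bar\varepsilon(t)\le C\varepsilon$, and then
$\varepsilon_i(t)\le C\varepsilon$ for all $i$ and $t$.

\textbf{3. The good event.} Fix a step $t$. Let $i=i_t$ and
$\eta_t=\varepsilon_i(t-1)+\bar\varepsilon(t-1)$. Call $j\ne i$ \emph{uncertain} if,
for $r=t-1$ or for $r=s(\{i,j\})<t$, either $\Pi_{ij}$ has a point within
$\varepsilon_i(t-1)$ of $\tau_i(r)$, or $\Pi_{ji}$ has a point within
$\varepsilon_j(t-1)$ of $\tau_j(r)$. These events are independent for different $j$,
and their probabilities sum to at most $4n\eta_t$.

Let $\mathcal E$ be the event that the following hold for all $t\le t_*$:
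\begin{itemize}
\item $|M_j(t)|\le\varepsilon$ for every $j$;
\item at most $4n\eta_t+n\varepsilon$ vertices are uncertain;
\item the number of vertices available to $i_t$ in $G_{t-1}[\tau]$ is within
$n\varepsilon$ of $\bar U_t$.
\end{itemize}
By \eqref{mart}, Hoeffding's inequality and a union bound,
$\PP(\mathcal E^c)\le e^{-n^{1/4}}$ for large $n$.

\textbf{4. The induction.} We claim that on $\mathcal E$, for all $t\le t_*$ and all
$j$,
\begin{equation}\label{claim}
|U_t-v_t|\le7n\eta_t,\qquad |T_j(t)-\tau_j(t)|\le\varepsilon_j(t).
\end{equation}
For large $n$ the first inequality implies $U_t\ge cn/2$, so it excludes a jam.
Assume \eqref{claim} at all earlier steps, and let $i=i_t$. Then $G_{t-1}[T]$ and
$G_{t-1}[\tau]$ agree on $\{i,j\}$ unless $j$ is uncertain. Hence
$|U_t-v_t|\le4n\eta_t+3n\varepsilon\le7n\eta_t$. Only the clock of $i$ can move at
step $t$, and
\begin{equation}\label{drift}
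|T_i(t)-\tau_i(t)|\le|M_i(t)|+\sum_{s\le t,\ i_s=i}\Big|\frac p{U_s}-\frac p{v_s}\Big|
\le|M_i(t)|+\frac{Kp}n\sum_{s\le t,\ i_s=i}\eta_s .
\end{equation}
The right side is at most $\varepsilon_i(t)$. This proves the claim.

\textbf{5. The number of differences.} On $\mathcal E$, the two graphs at step $t_*$
can differ on $\{i,j\}$ only if, for $r=t_*$ or for $r=s(\{i,j\})\le t_*$, the process
$\Pi_{ij}$ has a point between $T_i(r)$ and $\tau_i(r)$, or the same holds with $i$
and $j$ exchanged. Fix $i,j,r$ and put
\[
\sigma=\min(T_i(r),\tau_i(r)),\qquad
\sigma'=\min\big(\max(T_i(r),\tau_i(r)),\,\sigma+1\big).
\]
The truncation at $\sigma+1$ has no effect on $\mathcal E$.

Consider the filtration that at time $z$ contains all coins, all processes
$\Pi_{hl}$ with $h\ne i$, and the processes $\Pi_{il}$ restricted to $(0,z]$. We can
decide whether $T_i(r)\le z$ by running the algorithm on this information. So
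$\sigma\le\sigma'$ are bounded stopping times. Optional stopping for the compensated
Poisson process, followed by \eqref{drift} and \eqref{mart}, gives
\[
\E\,|\Pi_{ij}\cap(\sigma,\sigma']|=\E[\sigma'-\sigma]
\le\frac{C\sqrt{pk}}n+\frac{C\varepsilon pk}n+\PP(\mathcal E^c)
=o\Big(\frac{pk}n\Big).
\]
We sum over the at most $2n^2$ choices of $i,j,r$ and apply Markov's inequality.
\end{proof}

\section{The Computation of Probabilities}

This section finds consistent numbers $v_t$ in each case, together with the
probabilities $h_{ij}=\PP((B_n)_{ij}=0)$ for $i\ne j$. The variance of $(B_n)_{ij}$
is $g(h_{ij})$. We take $t_*=nm$, except in Lemma \ref{farcons}.

\begin{lem}\label{sparsecons}
If $pk=o(n)$, then $v_t=N$ is consistent in all three models. Moreover,
$\sum_jg(h_{ij})=(1+o(1))pk(2-p)$ uniformly in $i$, and all entries of
$\E B_n-(1-p)R_n$ are $O(pk/n)$.
\end{lem}

\begin{proof}
Every clock ends at $pm/N=o(1)$. Hence $\bar U_t=(1-o(1))N+O(pk)=N+o(n)$. A far
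pair has $h_{ij}=e^{-pk/N}$, and a close pair has $h_{ij}=p(1+O(pk/n))$. The far
pairs in a row contribute $(1+o(1))pk$ to the variance. The close pairs contribute
$kp(1-p)+o(pk)$.
\end{proof}

\begin{lem}\label{lapcons}
For $\WSl(n,k,p)$, the numbers $v_t=N$ are always consistent, and
\[
\sum_jg(h_{ij})=\Big(1-\frac p2\Big)N\big(1-e^{-2pk/N}\big)+O(1).
\]
Up to an error $O(1/n)$, we have $h_{ij}=e^{-pk/N}$ for far pairs and
$h_{ij}=pe^{-2p(m-l)/N}$ for close pairs at distance $l$.
\end{lem}

\begin{proof}
While the pairs at distance $d$ are examined, every clock $\tau_i$ equals
$pd/N+O(1/n)$. This gives the values of $h_{ij}$. Comparing a sum with an integral,
it also gives
\[
\bar U_t=Ne^{-2pd/N}+2\sum_{l<d}pe^{-2p(d-l)/N}+O(1)=N+O(1).
\]
In the same way, $\sum_jh_{ij}=N+O(1)$ and
\[
\sum_jh_{ij}^2=Ne^{-2pk/N}+\frac{pN}2\big(1-e^{-2pk/N}\big)+O(1).
\]
Subtracting the second sum from the first finishes the proof.
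\end{proof}

For the rest of the section we use the vertex order, with $k/n\to2a$ and
$p_n\to p>0$. We begin with the far rule.

\begin{lem}\label{ulem}
For every real $p>0$, equation \eqref{ueq} has a unique solution, and it is
continuous. The function $u$ equals $L$ on $[0,a]$, is nonincreasing on $[0,1]$, and
is strictly decreasing on $[a,1-a]$. There is a unique $p_c>0$ such that $u(1)-pa$
has the sign of $p_c-p$. If $p\le p_c$, then $u>pa$ on $[0,1)$. If $a\ge\frac13$,
then $p_c=(1-\Omega)L/a$.
\end{lem}

\begin{proof}
Extend $q$ by $0$ to negative arguments. Then $u(x)=L-\int_a^{1-a}q(x-s)\,ds$. This
determines $u$ and $q$ successively on $[0,a],[a,2a],\dots$. By the same induction,
$u$ is continuous and nonincreasing in both $x$ and $p$. Except at $a$ and $1-a$,
\[
u'(x)=q(x-1+a)-q(x-a),
\]
and this is negative on $(a,1-a)$.

The function $p\mapsto u(1)-pa$ is continuous and strictly decreasing. It is
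positive for small $p$ and negative when $pa\ge L$. So $p_c$ exists and $p_ca<L$.
Let $p\le p_c$. Then $q=q_0:=pa/L<1$ on $[0,a]$, and $q>q_0$ on $(a,1]$. Hence
$u'(x)<0$ for $x>\max(2a,1-a)$, and $u(x)>u(1)\ge pa$ for all $x<1$.

Finally, let $a\ge\frac13$ and $p=p_c$. For $y\in[a,1-a]$ we have
$I(y)\subset[0,a]$, so $q(y)=Lq_0/(L-q_0(y-a))$. Integrating over $I(1)=[a,1-a]$
gives $u(1)=L(1+\log(1-q_0))$. The equation $u(1)=Lq_0$ now says that
$1-q_0=\Omega$.
\end{proof}

\begin{lem}\label{farcons}
Consider $SW(n,k,p_n)$. Suppose that $u>pa$ on $[0,x_1]$, and let $t_*$ be the last
step of the vertex $\lfloor x_1n\rfloor$. If $t$ is the step of $\{i,i+d\}$, put
$v_t=nu(i/n)-p_nd$. These numbers are consistent, and
$e^{-\tau_i(t_*)}=1-q(i/n)+o(1)$ uniformly for $i\le x_1n$.
\end{lem}

\begin{proof}
The bound $v_t\ge cn$ holds because $u-pa$ has a positive minimum on $[0,x_1]$. Let
$x=i/n$. Comparing a sum with an integral gives
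\[
e^{-\tau_i(t-1)}=1-\frac{p_nd}{nu(x)}+o(1).
\]
Taking $d=m$ gives the last claim. At step $t$, the clocks of the vertices $j<i$
have their final values, and those of the vertices $j>i$ are $0$. Therefore
\[
\bar U_t=e^{-\tau_i(t-1)}\sum_{j\text{ far from }i}e^{-\tau_j(t-1)}
=\Big(1-\frac{p_nd}{nu(x)}\Big)\,n\Big(L-\int_{I(x)}q\Big)+o(n),
\]
which is $v_t+o(n)$ by \eqref{ueq}.
\end{proof}

We turn to the standard rule.

\begin{lem}\label{wlem}
For $p\in[0,1]$, equation \eqref{weq} has a unique positive continuous solution
$w$. As an element of $C[0,1]$, it is a real analytic function of $p$ on the closed
interval $[0,1]$.
\end{lem}

\begin{proof}
This is a Volterra equation whose integrand is Lipschitz in $w$ as long as $w$ is
bounded away from $0$. Picard iteration gives a unique solution, which continues as
long as it stays bounded and bounded away from $0$. We have $w\le L+a$ everywhere
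and $w\ge L$ on $[0,a]$. Since $|I(x)|\le L$, we also have
$w(x)\ge L\exp(-\max_{[0,x-a]}\theta)$ for $x>a$. By induction over intervals of
length $a$, the solution exists on $[0,1]$.

The right side of \eqref{weq} is an analytic map $\Phi(w,p)$ from
$\{w\in C[0,1]:w>0\}\times\mathbb R$ to $C[0,1]$. Its derivative in $w$ is a
Volterra operator with bounded kernel, so $\mathrm{Id}-\partial_w\Phi$ is invertible.
The analytic implicit function theorem and uniqueness give the second claim.
\end{proof}

\begin{lem}\label{stdcons}
For $\WSv(n,k,p_n)$, the numbers $v_t=nw(i_t/n)$ are consistent, and
$h_{\lceil nx\rceil\lceil ny\rceil}\to H_2(x,y)$ almost everywhere.
\end{lem}

\begin{proof}
Let $x=i/n$. After $d$ steps of $i$, its clock equals $\theta(x)d/m+o(1)$. Just
before the first step of $i$, all pairs owned by $i$ are edges of the comparison
graph. Up to $o(1)$, another pair $\{i,j\}$ is then a non-edge with probability
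\begin{itemize}
\item $1$, if it is far and $j>i$;
\item $e^{-\theta(j/n)}$, if it is far and $j<i$;
\item $pe^{-\theta(j/n)(1-(i-j)/m)}$, if it is close and owned by $j<i$;
\item $0$, if it is close and owned by $j>i$.
\end{itemize}
By \eqref{weq}, these probabilities sum to $nw(x)+o(n)$. During the steps of $i$, no
other clock moves. Hence, at the step $t$ of $\{i,i+d\}$,
\[
\bar U_t=nw(x)e^{-\theta(x)d/m}+\sum_{l<d}pe^{-\theta(x)(d-l)/m}+o(n)=nw(x)+o(n),
\]
where we used $pm/\theta(x)=nw(x)+o(n)$. The limit of $h_{ij}$ is read from
\eqref{empty}. For a close pair owned by $i$, note that the clock of $j$ runs after
the step of the pair exactly when $j>i$.
\end{proof}

\section{The Variance Sum}

Let $\rho_l(x)=\int_0^1g(H_l(x,y))\,dy$ for $l=1,2$. Both functions are continuous
on $[0,1]$. In view of \eqref{kurt}, we want to show that they are not constant.

\begin{lem}\label{rho1}
If $0<p\le\min(p_c(a),1)$, then $\rho_1$ is not constant.
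\end{lem}

\begin{proof}
Let $0<x<\min(a,L)$. Then $q(x)=q_0=pa/L<1$, and
\[
\rho_1(x)=2a\,g(p)+\int_{x+a}^{x+1-a}g\big((1-q_0)(1-q(y))\big)\,dy .
\]
Put $f_1(x)=(1-q_0)(1-q(x+a))$ and $f_2(x)=(1-q_0)(1-q(x+1-a))$. Then
\[
\rho_1'=g(f_2)-g(f_1)=(f_2-f_1)(1-f_1-f_2).
\]
By Lemma \ref{ulem}, $q$ is nondecreasing, and it is strictly increasing on
$[a,1-a]$. So $f_2<f_1$, and $f_1+f_2$ is strictly decreasing. Thus $\rho_1'$
vanishes at most once on $(0,\min(a,L))$.
\end{proof}

\begin{lem}\label{rho2}
There is an absolute constant $\gamma>0$ such that $\rho_2(1-a)>\rho_2(a)$ whenever
$0<2pa/L\le\gamma$. For each $a$, the equality $\rho_2(1-a)=\rho_2(a)$ holds for only
finitely many $p\in[0,1]$.
\end{lem}

\begin{proof}
Put $b=pa/L$ and assume that $b\le\frac18$. All implied constants in this proof are
absolute. As long as $\theta\le2b$, equation \eqref{weq} gives $1-2b\le w/L\le1+b$,
and then $\theta=bL/w\le\frac43b$. By continuity these bounds hold on all of $[0,1]$.
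So $\theta=b+O(b^2)$. Substituting this in \eqref{weq} gives
\[
\frac wL=1+b\psi+O(b^2),\qquad \theta=b-b^2\psi+O(b^3),\qquad
\psi(x)=\frac{\min(x,a)}a-\frac{|I(x)|}L .
\]
The function $\psi$ rises linearly from $0$ to $1$ on $[0,a]$, falls linearly to $0$
on $[a,1-a]$, and vanishes on $[1-a,1]$.

For $x=a$ and for $x=1-a$, the close pairs do not wrap around the ring. A close pair
at distance $s$ therefore has $H_2=p\exp(-b(2-s/a)+O(b^2))$ in both cases. The close
pairs thus contribute $O(pab^2)=O(Lb^3)$ to $\rho_2(1-a)-\rho_2(a)$. For far pairs,
the expansion $g(e^{-z})=z-\frac32z^2+O(z^3)$ gives
\[
g(H_2(x,y))=2b-6b^2-b^2\psi(x)-b^2\psi(y)+O(b^3).
\]
The points far from $1-a$ form $(0,L)$, and those far from $a$ form $(2a,1)$. Hence
\[
\rho_2(1-a)-\rho_2(a)=\Delta b^2+O(Lb^3),\qquad
\Delta=L-\int_0^L\psi+\int_{2a}^1\psi .
\]
Direct integration gives
\[
\frac\Delta L=1-\frac{3a}{2L}+\frac{a^2}{L^2}\quad\text{if }a\le L,\qquad
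\frac\Delta L=1-\frac L{2a}\quad\text{if }a\ge L .
\]
In both cases $\Delta\ge\frac7{16}L$, which proves the first claim.

By Lemma \ref{wlem}, $\rho_2(1-a)-\rho_2(a)$ is analytic in $p$ on the compact
interval $[0,1]$. It is positive for small $p>0$, so it has finitely many zeros.
\end{proof}

\section{The Case of Bounded \texorpdfstring{$pk$}{pk}}

\begin{lem}\label{bounded}
In all three models, if $pk$ is bounded along a subsequence, then the semicircle law
does not hold.
\end{lem}

\begin{proof}
We work along the subsequence. A rewiring changes four entries of the matrix, so
$\E\,\Tr((A_n-R_n)^2)\le2npk$. Hence
\begin{equation}\label{cheb}
\E\mu_{A_n-R_n}(|x|>z)\le2pk/z^2 .
\end{equation}
Weyl's inequalities give
\begin{equation}\label{weyl}
\mu_{X+Y}(|x|>2z)\le\mu_X(|x|>z)+\mu_Y(|x|>z).
\end{equation}
Together with Proposition \ref{ringtail}, this shows that the measures
$\E\mu_{A_n}$ are tight. Pass to a further subsequence along which they converge to
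a measure $\mu$ and one of the following cases holds. By Proposition \ref{types}, it
is enough to show that $\mu$ is neither a point mass nor semicircular.

\textbf{1. $k\to\infty$.} Let $\omega=(k+1)\pi/n$ and fix a small $\delta>0$. By
Remark \ref{standing}, $1/\sin\omega=O(n/k)=o(n)$. Summing a geometric series gives
\[
\sum_{1\le j\le\delta n}\sin^2(j\omega)=\frac{\delta n}2+o(n).
\]
So at least $(\frac13-o(1))\delta n$ of these indices have
$|\sin(j\omega)|\ge\frac12$. By \eqref{ring}, they satisfy
$|\lambda_j|\ge\frac1{2\pi\delta}-1$. Thus $\liminf\mu_{R_n}(|x|>2z)\ge c_1/z$ for a
constant $c_1>0$ and all large $z$. Apply \eqref{weyl} to $R_n=A_n+(R_n-A_n)$ and use
\eqref{cheb}. We get $\mu(|x|\ge z)\ge c_1/z-O(z^{-2})$, so $\mu$ has unbounded
support.

\textbf{2. $k$ is fixed and $p\to0$.} Now $A_n-R_n$ is negligible at scale $1$. So
$\mu$ is the law of $2\sum_{d=1}^m\cos(d\phi)$ for a uniform angle $\phi$. For $k=2$
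this is the arcsine law. For $k\ge4$ it has mean $0$ and third moment
$\frac34k(k-2)\ne0$.

\textbf{3. $k$ is fixed and $p\to p_0>0$.} Let $d_i$ be the degree of $i$, and let
$Y_i$ be the number of times $i$ is chosen. Then $Y_i\le d_i\le k+Y_i$. By Lemma
\ref{bad}, the number of times $i$ is chosen until $\mathcal B$ occurs is
stochastically at most $\mathrm{Bin}(nm,2/n)$, and $\PP(\mathcal B)=o(n^{-3})$. So
$\E d_i^3$ is bounded. Since
\[
\Tr(A_n^4)\le\sum_{i,j}(A_n)_{ij}d_id_j\le\sum_id_i^3,
\]
the measures $\E\mu_{A_n}$ have bounded fourth moments.

Fix $l\in\mathbb N$. Until $i$ has been chosen $l$ times, it is available at all
steps except those owned by at most $2k+l+1$ vertices. When available, it is chosen
with conditional probability at least $p/n$. Hence, for large $n$,
$\PP(d_i\ge l)\ge\PP(\mathrm{Bin}(\lfloor n/2\rfloor,p/n)\ge l)$, which is bounded
away from $0$. Since $d_i=(A_n^2)_{ii}$, Jensen's inequality gives
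\[
\int(x^2-z^2)_+\,d\mu_{A_n}\ge\frac1n\sum_i(d_i-z^2)_+ .
\]
Take expectations and pass to the limit, using the fourth moment bound. We find
that $\int(x^2-z^2)_+\,d\mu>0$ for every $z$. So $\mu$ has unbounded support.
\end{proof}

\begin{rem}
Proposition 4 of \cite{MO} states that $\mu_{A_n/\sqrt{pk}}\to\delta_0$ when $pk\to0$
and $k=o(n)$. Cases 1 and 2 show that this cannot hold for $A_n$ itself. It does hold
for $A_n-R_n$, whose expected rank is $o(n)$.
\end{rem}

\section{The Limiting Distribution}

We now prove the two remaining theorems. In each case we write
\begin{equation}\label{split}
A_n=(B_n-\E B_n)+\E B_n+(A_n-B_n).
\end{equation}
If the numbers $v_t$ are consistent up to $t_*=nm$ and $pk\to\infty$, then Lemma
\ref{couple} shows that $A_n-B_n$ is negligible at scale $\sqrt{pk}$.

We also need one observation about the mean. Suppose that
$(\E B_n)_{\lceil nx\rceil\lceil ny\rceil}$ converges almost everywhere, and hence in
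$L^2([0,1]^2)$. The limit can be approximated in $L^2$ by symmetric functions that
are constant on the squares of a fixed grid. Such functions give matrices of bounded
rank. Therefore $\E B_n$ is negligible at scale $\sqrt n$.

\begin{proof}[Proof of Theorem \ref{dense}]
For part (2), Lemmas \ref{couple} and \ref{stdcons} show that a jam has probability
$o(1)$ and that the last two terms of \eqref{split} are negligible at scale
$\sqrt n$. Propositions \ref{neg} and \ref{indep}(2) give the limit $\nu_{g(H_2)}$.
The remaining claims follow from Lemma \ref{rho2} and \eqref{kurt}.

For part (1), the formula for $p_c$ is in Lemma \ref{ulem}. The measure
$\nu_{g(H_1)}$ is not semicircular for $p\le p_c$, by Lemma \ref{rho1} and
\eqref{kurt}. There are three cases left to check.

\textbf{1. $p<p_c$.} Here $u>pa$ on $[0,1]$. We repeat the argument for part (2),
using Lemma \ref{farcons} with $x_1=1$.

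\textbf{2. $p=p_c$.} Lemma \ref{farcons} applies for every $x_1<1$. Let $A_n'$ be
obtained from $A_n$ by setting to $0$ all rows and columns with index above $x_1n$.
This matrix is determined by the first $t_*$ steps. The same argument shows that
$\mu_{A_n'/\sqrt n}$ converges to $\nu_S$ with $S=g(H_1)\mathbf 1_{[0,x_1]^2}$. The
rank of $A_n-A_n'$ is at most $2(1-x_1)n+2$. As $x_1\to1$, the moments of $\nu_S$
converge to those of $\nu_{g(H_1)}$. The rank inequality now gives the stated limit.

\textbf{3. $p>p_c$.} With probability $1-o(1)$, every vertex owns $(pa+o(1))n$ coins
equal to $1$. There are only $(L/2+o(1))n^2$ far pairs, so a jam follows at once if
$pa\ge L$.

Suppose that $pa<L$, and let $x_*\in(a,1)$ be the first point with $u(x_*)=pa$. Put
$z=\min(x_*+a,1)$. We claim that $u(z)<pa$. If $z=1$, this holds because $p>p_c$.
Otherwise $x_*$ lies in $(a,1-a)$, where $u$ is strictly decreasing. Hence there are
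$\delta>0$ and a closed interval $J\subset(x_*,z)$ of positive length on which
$u\le pa-2\delta$.

Choose $x_1$ with $\max J-a<x_1<x_*$, and apply Lemma \ref{farcons}. For $x\in J$ we
have $x>x_1$ and $I(x)\subset[0,x_1]$. By Hoeffding's inequality, with probability
$1-o(1)$, every vertex $i\in nJ$ has $nu(i/n)+o(n)$ available vertices in
$G_{t_*}[\tau]$. By Lemma \ref{couple}, the true graph at step $t_*$ differs from
this graph in $o(n^2)$ pairs. So some $i\in nJ$ has at most $(pa-\delta)n$ available
vertices before its first step. Under the far rule this set can only shrink, and
each rewiring by $i$ uses one of its members. Therefore the algorithm jams with
probability $1-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{range}]
The necessity of $pk\to\infty$ is Lemma \ref{bounded}. Suppose that $pk\to\infty$ and
$pk=o(n)$. By Lemmas \ref{couple} and \ref{sparsecons}, a jam has probability $o(1)$.
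The matrix $F=\E B_n-(1-p)R_n$ satisfies $\Tr(F^2)=O((pk)^2)=o(npk)$. With
Proposition \ref{ringtail}, this shows that $\E B_n$ is negligible at scale
$\sqrt{pk}$, as is $A_n-B_n$. We apply Proposition \ref{indep}(1) to $B_n-\E B_n$,
with the variance from Lemma \ref{sparsecons}. This proves part (1).

For parts (2) and (3), it remains to show that $pk/n\to0$ is necessary. If this
condition fails, then along a subsequence $k/n\to2a\in(0,1)$ and the rewiring
probability tends to some $p>0$. In part (2), the assumption on jams and Theorem
\ref{dense}(1) force $p\le p_c(a)$. In part (3), we have $2pa/L\le\gamma$. In both
cases, Theorem \ref{dense} gives a limit for $\mu_{A_n/\sqrt n}$. By Lemmas
\ref{rho1} and \ref{rho2}, this limit is neither a point mass nor semicircular. By
Proposition \ref{types}, the semicircle law does not hold.

For part (4), let $pk\to\infty$. It is enough to consider subsequences of two kinds.
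If $pk=o(n)$, then the stated $s_n^2$ equals $(1+o(1))pk(2-p)$, and part (1) applies.
If $k/n$ and $p$ have positive limits, then $s_n^2$ has order $n$. By Lemmas
\ref{couple} and \ref{lapcons}, the last two terms of \eqref{split} are negligible at
scale $\sqrt n$, and every row of $B_n$ has total variance $s_n^2+O(1)$. Proposition
\ref{indep}(1) completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AIS} Alimohammadi, Y., I\c{s}{\i}k, S., Saberi, A.
\newblock Local limits of small world networks.
\newblock arXiv:2501.11226, 2025.

\bibitem{AK} Athreya, K. B., Karlin, S.
\newblock Embedding of urn schemes into continuous time Markov branching processes
and related limit theorems.
\newblock Ann. Math. Statist., 39:1801--1817, 1968.

\bibitem{BS} Bai, Z., Silverstein, J. W.
\newblock Spectral Analysis of Large Dimensional Random Matrices, second edition.
\newblock Springer, 2010.

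\bibitem{BW} Barrat, A., Weigt, M.
\newblock On the properties of small-world network models.
\newblock Eur. Phys. J. B, 13:547--560, 2000.

\bibitem{B} Billingsley, P.
\newblock Probability and Measure, third edition.
\newblock Wiley, 1995.

\bibitem{F} Farkas, I. J., Der\'enyi, I., Barab\'asi, A.-L., Vicsek, T.
\newblock Spectra of ``real-world'' graphs: beyond the semicircle law.
\newblock Phys. Rev. E, 64:026704, 2001.

\bibitem{GNT} G\"otze, F., Naumov, A. A., Tikhomirov, A. N.
\newblock Limit theorems for two classes of random matrices with dependent entries.
\newblock Theory Probab. Appl., 59:23--39, 2015.

\bibitem{MO} Meunier, G., O'Rourke, S.
\newblock Limiting spectral distribution for the adjacency matrix of the
Watts-Strogatz random graph.
\newblock arXiv:2607.28817, 2026.

\bibitem{N} Nakkirt, P.
\newblock The eigenvalue distribution of the Watts-Strogatz random graph.
\newblock arXiv:2009.00332, 2020.

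\bibitem{RG} Risau-Gusman, S.
\newblock Properties of dense partially random graphs.
\newblock arXiv:cond-mat/0409722, 2004.

\bibitem{WS} Watts, D. J., Strogatz, S. H.
\newblock Collective dynamics of `small-world' networks.
\newblock Nature, 393:440--442, 1998.

\bibitem{W} Wormald, N. C.
\newblock Differential equations for random processes and random graphs.
\newblock Ann. Appl. Probab., 5:1217--1235, 1995.

\bibitem{Z} Zhu, Y.
\newblock A graphon approach to limiting spectral distributions of Wigner-type
matrices.
\newblock Random Structures Algorithms, 56:251--279, 2020.

\end{thebibliography}

\end{document}
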